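# The Number of Flattenings Needed to Define a Two-Class Naive Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial constraints of a naive Bayesian network with two classes and $n$ features are generated by the $3\times3$–subdeterminants of the $2^{n-1}-1$ flattenings of its probability table. We study how many of these flattenings are needed. For binary features and all sufficiently large $n$, the least number that generates the ideal of constraints is exactly $n-1$, and so is the least number that defines the projective scheme. If every feature has at least three levels, the least number that generates the ideal is $n+\Theta(n/\log n)$. For any numbers of levels, $\Theta(\log n)$ flattenings are necessary and sufficient to cut out the variety as a set.

## 1 INTRODUCTION

The constraints of a model with hidden variables are useful for model selection only if they have a manageable description. The main example of a compact description in (Garcia 2004, §5) concerns the *naive Bayesian network* with two classes. One splits the $n$ features into two groups, arranges the probability table as a matrix, called a *flattening*, and takes its $3\times3$–subdeterminants. This description uses exponentially many matrices. In this paper we determine how far the list can be shortened.

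That these subdeterminants generate all the polynomial constraints was conjectured in (Garcia, Stillman and Sturmfels 2005). Landsberg and Manivel (2004) proved that they cut out the right set and span the cubic constraints. Cases with few features were settled there and in (Landsberg and Weyman 2007; Allman and Rhodes 2008), and the full conjecture was proved by Raicu (2012). For binary features, Michałek, Oeding and Zwiernik (2015, §6) showed that the flattenings with at most three features on one side already define the projective scheme. Their family has order $n^3$ members and is the smallest we know of in the literature for general $n$. Formats in which a single flattening defines a secant variety are studied in (Catalisano, Geramita and Gimigliano 2008).

We prove that for $n\ge5$ no family of fewer than $n-1$ flattenings defines the scheme. For binary features and large $n$, we construct exactly $n-1$ flattenings that generate the whole ideal. When all features have three or more levels there is a further obstruction, and the answer becomes $n+\Theta(n/\log n)$. In contrast, $\Theta(\log n)$ flattenings decide whether a given distribution satisfies the constraints.

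The results on ideals come from a criterion which says that a family generates the ideal exactly when certain graphs of zero sums modulo 3 are connected. It resembles the criterion for Markov bases in (Diaconis and Sturmfels 1998). Our families combine random splits with splits taken from the projective plane of order three. The construction is probabilistic, and we make no attempt to optimize its constants.

## 2 NAIVE BAYESIAN NETWORKS AND FLATTENINGS

Let the features $X_1,\dots,X_n$ have $r_1,\dots,r_n\ge2$ levels. Their joint distribution is a table $\theta$ in $W=W_1\otimes\dots\otimes W_n$, where $W_i=\mathbb C^{r_i}$. The network with two classes consists of the mixtures of two product distributions. Its projective Zariski closure is the secant variety $V^2$ of the Segre variety. We denote the homogeneous prime ideal of $V^2$ by $Q\subset\mathbb C[\theta]$.

For $A\subset[n]=\{1,\dots,n\}$, the flattening along $A$ has rows indexed by the joint levels of the features in $A$, and columns indexed by those of the other features. For a family $\mathcal F$ of subsets of $[n]$, let $Q_{\mathcal F}\subset Q$ be generated by the $3\times3$–subdeterminants of the flattenings along members of $\mathcal F$. We use the following result.

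**Raicu 2012, Main Theorem (Segre case).** *If $\mathcal F$ consists of all subsets of $[n]$, then $Q_{\mathcal F}=Q$.*

Let $m_{\rm set}$, $m_{\rm sch}$ and $m_{\rm id}$ be the least sizes of a family $\mathcal F$ for which $Q_{\mathcal F}$ and $Q$, respectively, have the same zeros, define the same projective scheme, and are equal. Then $m_{\rm set}\le m_{\rm sch}\le m_{\rm id}$. The generators have integer coefficients, so the last two numbers are unchanged if we work over $\mathbb R$.

**Theorem 1.** *If all features are binary and $n$ is sufficiently large, then $m_{\rm sch}=m_{\rm id}=n-1$.*

**Theorem 2.** *There are absolute constants $c$ and $n_0$ such that, for $n\ge n_0$ and any numbers of levels,*
$$n-1\le m_{\rm sch}\le m_{\rm id}\le n+\frac{cn}{\log_2 n}.$$
*If every feature has at least three levels and $n\ge4$, then*
$$m_{\rm id}\ge(n-3)\Big(1+\frac1{14\log_2n}\Big).$$

**Theorem 3.** *For $n\ge4$ and any numbers of levels, $\log_2n\le m_{\rm set}\le\lceil30\ln n\rceil$.*

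We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. Thus $A+B$ is the symmetric difference, and spans of sets are taken over $\mathbb F_2$. The *cells* of a list $A_1,\dots,A_k$ are the $2^k$ intersections obtained by choosing each $A_j$ or its complement.

## 3 SET-THEORETIC CONSTRAINTS

We begin with Theorem 3, which is the simplest. It uses contraction of factors, as in (Draisma and Kuttler 2014).

**Lemma 1.** *Let $U\subset\bigotimes_{i\in A}W_i$ have dimension $d\ge1$. There is $A'\subset A$ with $|A'|\le d-1$ such that contracting the factors outside $A'$ with generic linear forms is injective on $U$.*

*Proof.* Injectivity is an open condition on the forms, and it persists when $A'$ is enlarged. We use induction on $d+|A|$, the case $A=\emptyset$ being trivial. Choose $i\in A$ and a form $\phi$ on $W_i$ whose contraction does not annihilate $U$. Let $U_0$ and $U_1$ be its kernel and image on $U$. If $U_0=0$, apply the induction hypothesis to $U_1$. Otherwise take the sets $A_0,A_1$ provided for $U_0,U_1$, and put $A'=\{i\}\cup A_0\cup A_1$. Then $|A'|\le d-1$. A generic contraction outside $A'$ commutes with $\phi$ and is injective on $U_0$ and $U_1$, hence on $U$. □

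*Proof of Theorem 3.* Suppose that $\theta$ is not a zero of $Q$. By Raicu's theorem, its flattening along some $A$ has rank at least 3. Apply Lemma 1 to a three-dimensional subspace of the column space, and then to one in the row space of the contracted matrix. We obtain nonempty sets $A'\subset A$ and $A''\subset[n]\setminus A$, each of size at most 2, and a contraction of $\theta$ with rank at least 3 across $A'\,|\,A''$. Contraction cannot increase rank. Hence every split that separates $A'$ from $A''$ gives a flattening of $\theta$ of rank at least 3.

A uniformly random split separates a given pair $(A',A'')$ with probability at least $1/8$, and there are at most $n^4$ pairs. Since $n^4(7/8)^{30\ln n}<1$, some $\lceil30\ln n\rceil$ splits separate them all.

If $|\mathcal F|<\log_2n$, then two features, say 1 and 2, are separated by no member of $\mathcal F$. Let $(X_1,\dots,X_4)$ be uniform on $\{1111,2211,1122\}$ and let the other features be constant. Every flattening that keeps 1 and 2 together has rank at most 2. The flattening along $\{1,3\}$ has rank 3. □

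## 4 CUBIC CONSTRAINTS AND ZERO SUMS

For $y\in\mathbb F_3^n$ and $A\subset[n]$, put $y(A)=\sum_{i\in A}y_i$. Let $y^A$ be obtained from $y$ by negating the entries in $A$. We call $y$ *balanced* if $y([n])=0$. Since $-2=1$ in $\mathbb F_3$,
$$y^A([n])=y([n])+y(A).\tag{1}$$

Fix a family $\mathcal F$ and a balanced vector $x$. The *trivial moves* for $x$ are the set $[n]$ and the singletons $\{i\}$ with $x_i=0$ and $r_i=2$. We define a graph $G_x$. Its vertices are the sets $h\subset[n]$ for which $x^h$ is balanced, or equivalently $x(h)=0$. Two vertices $h,h'$ are adjacent if $h+h'$ is a member of $\mathcal F$ or a trivial move. Adding a trivial move to a vertex always gives a vertex.

**Proposition 1.** *We have $Q_{\mathcal F}=Q$ if and only if $G_x$ is connected for every balanced $x$.*

*Proof.* As in (Landsberg and Manivel 2004), we study cubics through the action of the symmetric group $S_3$ on each factor of $W^{\otimes3}=\bigotimes_iW_i^{\otimes3}$. For $\pi\in S_3$, let $\pi_A$ act as $\pi$ on the factors in $A$ and as the identity on the others. Let $\sigma$ be a 3-cycle and $\tau$ a transposition, and put
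$$\mathrm{Alt}_A=\sum_\pi\operatorname{sgn}(\pi)\,\pi_A=(1-\tau_A)(1+\sigma_A+\sigma_A^2).$$
Cubic forms are linear functionals on $\mathrm{Sym}^3W\subset W^{\otimes3}$. The nonzero coordinates of $\mathrm{Alt}_A(\theta^{\otimes3})$ are, up to sign, the $3\times3$–subdeterminants of the flattening along $A$. By Raicu's theorem, $Q_{\mathcal F}=Q$ is therefore equivalent to the following statement.

$(*)$ *If $v\in\mathrm{Sym}^3W$ satisfies $\mathrm{Alt}_Av=0$ for all $A\in\mathcal F$, then it does so for all $A\subset[n]$.*

Let $\omega=e^{2\pi\sqrt{-1}/3}$, and let $W_i(a)$ be the $\omega^a$-eigenspace of $\sigma$ on $W_i^{\otimes3}$. The spaces $W_i(1)$ and $W_i(-1)$ are nonzero and are exchanged by $\tau$. Also $W_i(0)=\mathrm{Sym}^3W_i\oplus\Lambda^3W_i$, and $\tau$ acts on these summands by $1$ and $-1$. The second summand is zero exactly when $r_i=2$.

Put $W(y)=\bigotimes_iW_i(y_i)$, and write $v_y$ for the component of $v$ in $W(y)$. The operator $\tau_A$ maps $W(y)$ to $W(y^A)$. On $W(y)$, the operator $\mathrm{Alt}_A$ equals $3(1-\tau_A)$ if $y(A)=0$ and vanishes otherwise. Hence
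$$\mathrm{Alt}_Av=0\iff v_y=\tau_Av_{y^A}\text{ for all }y\text{ with }y(A)=0.\tag{2}$$

Suppose that all the graphs are connected, and let $v$ satisfy the hypothesis of $(*)$. By symmetry, $v_y=0$ unless $y$ is balanced. For balanced $x$, consider the function $h\mapsto\tau_hv_{x^h}$ on the vertices of $G_x$. It is constant along edges from $\mathcal F$ by (1) and (2). It is constant along the move $[n]$ because $v$ is symmetric, and along the other trivial moves because they act as the identity. So it is constant. Comparing $h=\emptyset$ with $h=A$ gives the right side of (2) for every $A$. Thus $(*)$ holds.

Conversely, suppose that $G_x$ is disconnected and let $\Gamma$ be a component. Choose a nonzero $e=\bigotimes_ie_i\in W(x)$ such that $e_i$ and $\tau e_i$ are linearly independent, except when $x_i=0$ and $r_i=2$. Then $\tau_he=\tau_{h'}e$ exactly when $h+h'$ is a sum of trivial singletons, and the distinct vectors $\tau_he$ are linearly independent. The tensor $v=\sum_{h\in\Gamma}\tau_he$ is fixed by $\sigma_{[n]}$ and $\tau_{[n]}$, so it is symmetric. Moreover,
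$$\mathrm{Alt}_Av=3\sum(\tau_he-\tau_{h+A}e),$$
where the sum is over those $h\in\Gamma$ for which $h+A$ is a vertex. For $A\in\mathcal F$ the terms cancel. Now take $A=h+h'$, with $h\in\Gamma$ and $h'$ a vertex outside $\Gamma$. Then $\tau_{h'}e$ has a negative coefficient in $\mathrm{Alt}_Av$, so $(*)$ fails. □

We illustrate the criterion with binary features. After contracting the trivial moves, the vertices of $G_x$ are the balanced vectors with the same support as $x$, up to sign. A support of size at most 3 gives one vertex. A support of size 4 gives three vertices, and its three splits into pairs supply the three possible edges. This recovers the known fact that two flattenings suffice for $n=4$.

For $n=5$, the useful splits are given by pairs, so we regard $\mathcal F$ as a graph on $[5]$. The balanced vectors of full support are the permutations of $\pm(1,1,1,1,-1)$, and they require this graph to be connected. The supports of size 4 require that deleting any point leaves two edges that meet. No tree on five points has this property, but the 5-cycle does. Hence $m_{\rm id}=5$, and Theorem 1 does need a restriction on $n$.

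We will often use the following fact. A sum of $k$ independent uniform signs vanishes modulo 3 with probability
$$\tfrac13\big(1+2(-\tfrac12)^k\big),\quad\text{which is at least }\tfrac14\text{ if }k\ne1.\tag{3}$$

## 5 LOWER BOUNDS

Our first obstruction is an infinitesimal deformation of a distribution with completely independent features.

**Proposition 2.** *Let $n\ge5$. If $Q_{\mathcal F}$ and $Q$ define the same projective scheme, then $\mathcal F\cup\{[n]\}$ spans $\mathbb F_2^n$. In particular, $m_{\rm sch}\ge n-1$.*

*Proof.* Otherwise there is a nonempty set $w$ of even size that meets every member of $\mathcal F$ evenly. Define a commutative algebra with basis $1$, $\delta$ and $u_U$ for $\emptyset\ne U\subset[n]$, by
$$u_Uu_{U'}=\begin{cases}(-1)^{|U\cap w|}\delta&\text{if }U+U'=w,\\0&\text{otherwise,}\end{cases}\qquad \delta u_U=\delta^2=0.$$
The rule is symmetric because $|w|$ is even. Let $\theta_U$ be the entry of the table with level 2 on $U$ and level 1 elsewhere. Substitute $\theta_\emptyset\mapsto1$ and $\theta_U\mapsto u_U$, and send all other entries to zero.

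Consider a $3\times3$–subdeterminant of the flattening along $A$. It maps to zero unless it contains $\theta_\emptyset$ and involves only levels 1 and 2. In that case it maps to
$$\pm(u_{S+S'}u_{T+T'}-u_{S+T'}u_{T+S'}),$$
where $S,T$ are distinct nonempty subsets of $A$, and $S',T'$ are distinct nonempty subsets of its complement. Both products vanish unless $S+T=w\cap A$ and $S'+T'=w\setminus A$. When these equations hold, the value is $\pm(1-(-1)^{|w\setminus A|})\delta$. So the substitution annihilates $Q_{\mathcal F}$.

Since $n\ge5$, there is a set $A$ with $2\le|A|\le n-2$ and $|A\cap w|$ odd. Indeed, we can take a suitable pair if $w\ne[n]$, and any triple if $w=[n]$. For this $A$ the two equations have solutions, so some element of $Q$ maps to $\pm2\delta$. As $\theta_\emptyset$ maps to 1, the ideals differ on the chart $\theta_\emptyset\neq0$. □

When no feature is binary, the family must keep nearly full rank after all members that meet a given set exactly once are deleted. The sampling step below is the standard one for the unique coverage problem (see Demaine, Feige, Hajiaghayi and Salavatipour 2008).

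**Proposition 3.** *Let $n\ge4$ and $r_i\ge3$ for all $i$. If $Q_{\mathcal F}=Q$, then $m=|\mathcal F|$ satisfies $m\ge n-3+m/(14\log_2n)$.*

*Proof.* After taking complements and discarding empty sets, we may assume that $1\le|A|\le n/2$ for all $A\in\mathcal F$. For some $j$ with $1\le j\le\log_2n$, at least $m/\log_2n$ members satisfy $2^{j-1}\le|A|<2^j$. Put each feature in a set $I$ independently with probability $\rho=2^{-j}$. For each of these members,
$$P\big(|A\cap I|=1,\ I\not\subset A\big)=|A|\rho(1-\rho)^{|A|-1}\big(1-(1-\rho)^{n-|A|}\big)\ge\frac{1-e^{-1/2}}{2e}>\frac1{14}.$$
Hence some $I$ with $|I|\ge2$ meets at least $m/(14\log_2n)$ members exactly once.

By (3), there is a balanced $x$ with support $I$, and $G_x$ has at least $2^{n-2}$ vertices. This graph is connected, so the sets that label its edges span a space of dimension at least $n-2$. The only trivial move is $[n]$. Thus at least $n-3$ members of $\mathcal F$ label edges. By (1), a member that meets $I$ exactly once labels no edge. □

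Propositions 2 and 3 give the lower bounds in Theorems 1 and 2.

## 6 SMALL GENERATING FAMILIES

A family attaining the bound in Theorem 1 must be arithmetically special. By Proposition 2, the incidence matrix of $\mathcal F\cup\{[n]\}$ is invertible modulo 2. Suppose that it were also invertible modulo 3. Then $2^{n-1}$ balanced vectors $x$ would satisfy $x(A)\ne0$ for all $A\in\mathcal F$. For large $n$ one of them has support of size at least 4, and its graph is disconnected. So the determinant must be an odd multiple of 3. The projective plane of order three supplies sets of the required kind.

From now on $n$ is large, and "with high probability" means with probability $1-o(1)$. Fix an integer $t\ge3$ such that
$$t\varepsilon+(2/3)^t<2^{-101},\qquad\text{where }\varepsilon=2t^2(26/27)^{t-2}+(8/9)^{t-1}.\tag{4}$$
Put $g=\lfloor\sqrt{\ln n}\rfloor$ and $L=n/\ln^3n$. Let $k_0\ge6$ be an absolute constant, to be chosen in Lemma 4. A set $I\subset[n]$ is *small* if $|I|<k_0$, *medium* if $k_0\le|I|<L$, and *large* if $|I|\ge L$. The number of sets that are not large, and the number of vectors in $\mathbb F_3^n$ with such a support, are at most
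$$(2n+1)^L=\exp\big(O(n/\ln^2n)\big).\tag{5}$$

### 6.1 A FAMILY OF PLANAR AND RANDOM SETS

Let $\Pi$ be the set of 13 points of the projective plane over $\mathbb F_3$. Let $\Sigma$ be the alphabet whose 14 letters are the empty set and the complements of the 13 lines. Assign to each feature $i$ a word $\lambda(i)\in\Sigma^{2tg}$, so that the numbers of uses of any two words differ by at most one. There are $n^{o(1)}$ words, so all of them are used. Divide the $2tg$ positions into $g$ *groups* of size $2t$. The *planar sets* are the $26tg$ sets
$$P_{j,p}=\{i: p\in\lambda_j(i)\},\qquad j\in[2tg],\ p\in\Pi.$$

**Lemma 2.**

(i) *The planar sets together with $[n]$ are linearly independent over $\mathbb F_2$.*

(ii) *For every $y\in\mathbb F_3^n$ and every position $j$, there is $p$ with $y(P_{j,p})=0$.*

(iii) *For every large $I$, there is a group on which each word of $\Sigma^{2t}$ is taken by at least $n^{0.9}$ elements of $I$.*

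*Proof.* A nonempty letter has 9 points, and two distinct nonempty letters share 6 points. So the Gram matrix of the nonempty letters is the identity modulo 2 and is zero modulo 3.

For (i), evaluate a linear relation at a feature whose letters are all empty. This shows that $[n]$ has coefficient zero. Then evaluate it at features whose only nonempty letter is in position $j$. The nonempty letters form a basis of $\mathbb F_2^{13}$, so all the $P_{j,p}$ have coefficient zero.

For (ii), the vector $(y(P_{j,p}))_p\in\mathbb F_3^{13}$ is a linear combination of letters, so it is orthogonal to itself. Its number of nonzero entries is therefore divisible by 3, and cannot be 13.

For (iii), choose $i$ uniformly from $I$. Each value of $\lambda(i)$ has probability at most $2\cdot14^{-2tg}\ln^3n$, so the entropy of $\lambda(i)$ is at least $2tg\ln14-\ln(2\ln^3n)$. By subadditivity, its restriction to some group has entropy $2t\ln14-o(1)$. By Pinsker's inequality, each word on that group has probability $14^{-2t}-o(1)$ or more. □

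Fix a point $p_0\in\Pi$. The *standard sets* $C_1,\dots,C_t$ of a group are the sets $P_{j,p_0}$ for its first $t$ positions $j$. For each large $I$ we fix a group as in (iii), and we use the standard sets of that group.

Our family $\mathcal F$ consists of the planar sets and of independent random sets $B_1,\dots,B_N$. The set $B_k$ contains each feature independently with probability $\rho_k$. We call it *dense* if $\rho_k=1/2$. We assume that
$$n/2\le N\le2n,\qquad n^{-1/4}\le\rho_k\le1/2,\qquad\text{at least }n/\ln n\text{ of the }B_k\text{ are dense.}\tag{6}$$

A list of $t$ sets is *free on $I$* if each of its cells contains at least $\sqrt n$ elements of $I$. A member $A\in\mathcal F$ is *admissible* for $I$ in the following cases:

- $I$ is small and $A\cap I=\emptyset$;
- $I$ is medium, $|A\cap I|\ne1$ and $|I\setminus A|\ne1$;
- $I$ is large, and $A$ together with some $t-1$ of the standard sets is free on $I$.

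**Lemma 3.** *Under (6), the following hold with high probability.*

(i) *Every subset of every small $I$ has the form $B_k\cap I$.*

(ii) *For every large $I$, fewer than $\sqrt n$ of the $B_k$ are inadmissible.*

(iii) *Let $0<|w|<L$, and let $I$ be any set, disjoint from $w$ if $I$ is small. Then some $B_k$ admissible for $I$ meets $w$ oddly.*

*Proof.* Consider (i), and (iii) for $I$ not large. Each dense set has the required property with probability at least $2^{-k_0}$. For medium $I$ this follows from $\frac12-2|I|2^{-|I|}\ge\frac14$. So a given instance fails with probability $\exp(-\Omega(n/\ln n))$, and (5) allows a union bound.

For (ii), each cell of $C_1,\dots,C_{t-1}$ contains at least $n^{0.9}$ elements of $I$. The expected number of them inside $B_k$ is at least $n^{0.65}$, and so is the expected number outside. By Chernoff's bound, $B_k$ is inadmissible with probability at most $\exp(-n^{0.6})$. So a given $I$ violates (ii) with probability at most $(N\exp(-n^{0.6}))^{\sqrt n}=o(2^{-n})$.

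Finally, by Chernoff's bound and (5), with high probability every $w$ with $0<|w|<L$ meets more than $\sqrt n$ dense sets oddly. Together with (ii), this gives (iii) for large $I$. □

### 6.2 CONNECTIVITY OF THE GRAPHS

A sequence of moves between two vertices of $G_x$ may pass through sets that are not vertices. We deal with this by assigning a component to every set. A *labelling* for $x$ is a map $\kappa^*$ from the subsets of $[n]$ to the components of $G_x$ such that

- $h\in\kappa^*(h)$ for every vertex $h$;
- $\kappa^*(h+A)=\kappa^*(h)$ for all $h$, whenever $A$ is a trivial move or is admissible for the support of $x$.

Labellings will be built from a subfamily $\mathcal C\subset\mathcal F$. Call a set $h$ *regular* if there are vertices of the form $h+C$ with $C\in\mathcal C$, and they all lie in one component. Denote this component by $\kappa(h)$. The following rules are immediate.

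(R1) A regular vertex $h$ lies in $\kappa(h)$.

(R2) Adding a trivial move preserves regularity and $\kappa$.

(R3) Let $A\in\mathcal F$, and let $h$ and $h+A$ be regular. If $h+C$ and $h+A+C$ are vertices for some $C\in\mathcal C$, then $\kappa(h)=\kappa(h+A)$.

To check regularity we use walks of the form
$$h+C,\quad h+C+C'',\quad h+C'',\quad h+C'+C'',\quad h+C',\tag{7}$$
with $C,C',C''\in\mathcal C$. If all five sets are vertices, this walk joins $h+C$ to $h+C'$.

**Lemma 4.** *Under (6), with high probability every balanced $x$ with medium support has a labelling.*

*Proof.* For medium $I$, let $\mathcal C$ consist of the members $C\in\mathcal F$ with $|I|/4\le|C\cap I|\le3|I|/4$. We claim that with high probability the following hold for every $y$ with medium support $I$, and all $A,A'\in\mathcal F\cup\{[n]\}$.

(a) If no cell of $A,A'$ meets $I$ exactly once, there is $C\in\mathcal C$ such that $y^C$ sums to zero on each of these cells.

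(b) If $A,A'\in\mathcal C$, there is $C\in\mathcal C$ such that $y^C$ is balanced, and every cell of $A,C$ and of $A',C$ meets $I$ at least twice.

Condition on $A$ and $A'$, and take any other dense set as a candidate for $C$. By (3), the conditions on sums hold with probability at least $4^{-4}$. The conditions on sizes fail with probability tending to zero as $|I|\to\infty$. We choose $k_0$ so that the candidate succeeds with probability at least $4^{-5}$. There are at least $n/\ln n-2$ independent candidates, so (5) proves the claim.

Now fix $x$ and any set $h$, and put $y=x^h$. By (a) with $A=A'=[n]$, some $h+C$ is a vertex. Let $h+C$ and $h+C'$ be two such vertices. If no cell of $C,C'$ meets $I$ exactly once, then (a) provides a set $C''$ for which (7) is a walk in $G_x$. In general, (b) provides an intermediate vertex to which this argument joins both of them. So every $h$ is regular.

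For admissible $A$, statement (a) with $A'=A$ verifies the hypothesis of (R3). Together with (R1) and (R2), this shows that $\kappa$ is a labelling. □

There are too many vectors of large support for the same union bound. We show instead that most neighbors of each set are regular, and take a majority vote. This step follows the self-correction argument of Blum, Luby and Rubinfeld (1993).

**Lemma 5.** *Under (6), with high probability every balanced $x$ with large support has a labelling.*

*Proof.* For large $I$, let $\mathcal C=\{C_1,\dots,C_t\}$. Let $y$ have support $I$, and let $B$ be a random set with density $\rho\in[n^{-1/4},1/2]$.

Suppose that a fixed list $A_1,\dots,A_t$ is free on $I$. The sums $y^B(E)$ over its cells $E$ are independent. Their nontrivial Fourier coefficients have modulus
$$|1-\rho+\rho\omega|^{|E\cap I|}\le(1-3\rho(1-\rho))^{\sqrt n/2}=o(1).$$
The $2^t$ numbers $y^{B+u}([n])$, for $u$ in the span of the list, are obtained from these sums by a Hadamard matrix of order $2^t$. This matrix is invertible modulo 3. Hence, up to a uniform error $o(1)$ in their joint distribution,
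$$\text{the }2^t\text{ events “}y^{B+u}\text{ is balanced” are independent, each of probability }1/3.\tag{8}$$

Call a vector $z$ with support $I$ *good* if, for all distinct $a,a'\in[t]$, there is $b\notin\{a,a'\}$ such that $z^{C_b}$, $z^{C_a+C_b}$ and $z^{C_{a'}+C_b}$ are balanced. By (7), if $x^h$ is good then $h$ is regular. Call $z$ *$A$-good* if $z$ and $z^A$ are good, and $z^{C_b}$ and $z^{A+C_b}$ are both balanced for some $b$. By (R3), for $A\in\mathcal F$,
$$x^h\text{ is }A\text{-good}\ \Longrightarrow\ \kappa(h)=\kappa(h+A).\tag{9}$$
By (8), each of $y^B$ and $y^{A+B}$ fails to be good with probability at most $t^2(26/27)^{t-2}+o(1)$. If $A$ is a fixed admissible set, the remaining condition fails with probability at most $(8/9)^{t-1}+o(1)$. So $y^B$ fails to be $A$-good with probability at most $\varepsilon+o(1)$.

Suppose next that $y$ is balanced. By Lemma 2(ii), we can fix planar sets $D_1,\dots,D_t$ with $y(D_j)=0$, one from each of the last $t$ positions of the group of $I$. By Lemma 2(iii), this list is free on $I$ and each $D_j$ is admissible. Call $B$ an *exit* for $y$ if $y^B$ is $D_j$-good for every $j$, and $y^{B+D_j}$ is balanced for some $j$. This fails with probability at most $t\varepsilon+(2/3)^t+o(1)$.

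By (4), both failure probabilities are at most $2^{-100}$. Among at most $N$ independent trials, the probability of $N/20$ or more failures is then at most $2^N2^{-5N}\le4^{-n}$. When $A$ is one of the $B_k$, we condition on it and omit its trial. A union bound over $y$ and $A$ shows that, with high probability, for every $y$ with large support:

(a) for each admissible $A$, the vector $y^{B_k}$ is $A$-good for all but $N/10$ indices $k$;

(b) if $y$ is balanced, then $B_k$ is an exit for $y$ for all but $N/10$ indices $k$.

Assume (a), (b) and Lemma 3(ii). Fix $x$ and any set $h$. By (a) and (9), the equation
$$\kappa(h+B_l)=\kappa(h+B_k+B_l)$$
holds, with both sides defined, for at least $7/8$ of the ordered pairs $(k,l)$. Exchanging $k$ and $l$, we get $\kappa(h+B_k)=\kappa(h+B_l)$ for at least $3/4$ of the pairs. So one component equals $\kappa(h+B_k)$ for at least $3/4$ of the indices $k$. Define $\kappa^*(h)$ to be this component.

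By (R2), $\kappa^*$ is invariant under trivial moves. If $A$ is admissible, then $\frac14+\frac14+\frac1{10}<1$ gives an index $k$ with
$$\kappa^*(h)=\kappa(h+B_k)=\kappa(h+A+B_k)=\kappa^*(h+A).$$

Finally, let $h$ be a vertex. By (b), there is an exit $B_k$ for $x^h$ with $\kappa(h+B_k)=\kappa^*(h)$. For a suitable $j$, the sets $h$, $h+D_j$ and $h+D_j+B_k$ form a walk in $G_x$. By (R1) and (9), its last vertex lies in $\kappa(h+D_j+B_k)=\kappa(h+B_k)$. Hence $h\in\kappa^*(h)$. □

These lemmas reduce connectivity to linear algebra over $\mathbb F_2$.

**Proposition 4.** *Under (6), the following holds with high probability. If $x$ is balanced with support $I$ and $G_x$ is disconnected, then there is a large set $w$ that meets every admissible member of $\mathcal F$ evenly and contains no binary feature outside $I$. If $I$ is large, $w$ can also be taken of even size.*

*Proof.* Suppose first that $I$ is medium or large. If the admissible sets and trivial moves spanned $\mathbb F_2^n$, the labelling would be constant and $G_x$ would be connected. So some nonempty $w$ meets all of them evenly.

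Now suppose that $I$ is small. Whether $h$ is a vertex depends only on $h\cap I$. By Lemma 3(i), one move takes any vertex to a vertex that agrees on $I$ with any other prescribed vertex. Admissible sets and trivial singletons avoid $I$, so they can be added to any vertex. Since $G_x$ is disconnected, they do not span all subsets of $[n]\setminus I$. So some nonempty $w\subset[n]\setminus I$ meets all of them evenly.

In both cases $w$ is large by Lemma 3(iii). □

### 6.3 A NETWORK WITH BINARY FEATURES

*Proof of Theorem 1.* Take $N=n-1-26tg$ and let all the $B_k$ be dense. Then (6) holds, and $\mathcal F$ has at most $n-1$ members. By Lemma 2(i), $\mathcal F\cup\{[n]\}$ is a basis of $\mathbb F_2^n$ with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$.

For each group and each $A\in\mathcal F$, form a list from $A$ and $t-1$ standard sets of that group. If $A$ is planar, choose these standard sets from positions other than that of $A$. Each point of $\Pi$ lies in 9 of the 14 letters, and $5/14>1/3$. So, using Chernoff's bound when $A$ is random, with high probability all cells of all these lists have size at least $3^{-t}n$.

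Call a nonempty set *nearly even* if it meets fewer than $\sqrt n$ of the $B_k$ oddly. Fix one of the $O(gn)$ cells above and call it $E$. It depends on at most one $B_k$, on which we condition. Suppose that $|E|\ge3^{-t}n$. At most $2^{n-|E|}(n+1)^{\sqrt n}$ sets have fewer than $\sqrt n$ elements in $E$. Each nonempty one is nearly even with probability at most $(N+1)^{\sqrt n}2^{-(N-1)}$. The product of these bounds is at most $2^{-3^{-t}n+o(n)}$. Hence, with high probability, all our lists are free on every nearly even set.

Choose an outcome in which $\mathcal F\cup\{[n]\}$ is a basis and this property, Lemma 3 and Proposition 4 all hold. Suppose that some $G_x$ is disconnected, and take $I$ and $w$ from Proposition 4. All features are binary, so $w\subset I$ and $I$ is large. By Lemma 3(ii), $w$ is nearly even. Therefore all our lists are free on $w$, and hence on $I$. So every member of $\mathcal F$ is admissible. But then the nonempty set $w$ meets every member of the basis $\mathcal F\cup\{[n]\}$ evenly, which is impossible.

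Proposition 1 now gives $m_{\rm id}\le n-1$, and Proposition 2 gives $m_{\rm sch}\ge n-1$. □

### 6.4 A NETWORK WITH ARBITRARY FEATURES

To match Proposition 3, we need a family of which no set meets too many members exactly once. We spread the densities over logarithmically many scales, a device familiar from radio broadcasting (Alon, Bar-Noy, Linial and Peleg 1991).

*Proof of the upper bound in Theorem 2.* Put $\ell=\lfloor\frac14\log_2n\rfloor$. Let $N$ be the least multiple of $\ell$ with $N\ge n+c_2n/\ell$, where the constant $c_2$ is chosen below. Use each of the densities $2^{-1},\dots,2^{-\ell}$ exactly $N/\ell$ times. Then (6) holds and $|\mathcal F|\le n+O(n/\log n)$.

By Propositions 1 and 4, it suffices to show that, with high probability, there are no $I$ and large $w$ such that $w$ meets every $B_k$ admissible for $I$ evenly. For large $w$,
$$P(|B_k\cap w|\text{ is even})=\tfrac12\big(1+(1-2\rho_k)^{|w|}\big)\le\tfrac12+\tfrac1n.$$

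The probability that some large $w$ meets fewer than $\sqrt n$ of the $B_k$ oddly is at most
$$2^n(N+1)^{\sqrt n}\big(\tfrac12+\tfrac1n\big)^N=o(1).$$
By Lemma 3(ii), this takes care of all large $I$.

Now fix a set $I$ that is not large. Let $s=|I|$, and let $q_k$ be the probability that $B_k$ is inadmissible. If $I$ is small, then $q_k\le k_0\rho_k$. If $I$ is medium, then
$$q_k\le2s\rho_k(1-\rho_k)^{s-1}\le2s\rho_ke^{-s\rho_k/2}.$$
In both cases, the sum of these bounds over the $\ell$ distinct densities is at most an absolute constant $c_1$. So $\sum_kq_k\le c_1N/\ell\le2c_1n/\ell$. A given large $w$ therefore meets all admissible $B_k$ evenly with probability at most
$$\prod_k\big(\tfrac12+\tfrac1n+q_k\big)\le2^{-N}\exp(4+4c_1n/\ell).$$
Take $c_2=6c_1+1$. Summing over $w$ gives at most $e^42^{-n/\ell}$. By (5), the sum over all $I$ that are not large is still $o(1)$. □
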